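# Maximization Bias Is Nearly Irreducible: Lower Bounds for Optimal Value Estimation in Every Policy Class and Applications to Tree Search and Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest of $K$ means can be estimated almost as accurately as by an oracle that knows the best arm. Reinforcement learning needs the optimal value of a whole decision problem, which is a maximum over a large class $\Pi$ of policies that share their data. We determine how accurately this value can be estimated, for each class and each allocation of samples, up to a factor $(\log|\Pi|)^{o(1)}$. The setting includes all search trees with known chance probabilities, all acyclic deterministic MDPs, and all classes of deterministic policies in a contextual bandit. Up to this factor, no estimator has a smaller worst-case error than the naive plug-in estimator. Moreover, every attainable error bound that depends only on the optimal policy is attained by a pessimistic estimator, which also returns a policy with equally small regret. Thus estimating the optimal value is never much easier than finding a good policy, and we obtain the price of not knowing the optimal policy in every such problem. The proof extends moment matching beyond product priors. Every sufficiently large set of vectors carries a prior that satisfies a Poincaré inequality once noise is added, and weighted sums of draws from this prior reveal almost nothing about their weights beyond a few power sums.

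## 1 Introduction

We are given samples from $K$ arms and a class $\Pi$ of policies. Each policy uses a subset of the arms, and its value is a weighted sum of their means. The goal is to estimate the largest value $V^*$. When each policy is a single arm, this is maximum mean estimation (MME), the problem faced by one backup of Q-learning or Monte Carlo tree search. When the policies are the strategies in a search tree, $V^*$ is the root value that the backups are meant to compute.

The largest empirical value overestimates $V^*$ (Smith and Winkler, 2006), and many estimators have been designed to correct this maximization bias (van Hasselt, 2010; D'Eramo et al., 2016; Lan et al., 2020). Nguyen, Barrett and Jun (2025) proposed to judge them by mean squared error (MSE), against an oracle that is told the best arm. For MME they matched the oracle up to logarithmic factors, and their estimator HAVER beats it on some instances with many near-optimal arms.

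Beyond a single state, the known examples point in opposite directions. For a sum of $H$ independent binary choices, the best bias correction gains only a factor $\sqrt{\log H}$ (Cai and Low, 2011). With linear rewards and $D$-dimensional Gaussian contexts, about $\sqrt D$ samples suffice to estimate the optimal value, although finding a good policy takes about $D$ (Kong et al., 2020). This leaves three questions about a given decision problem and data set.

- **Q1:** How much of the maximization bias can an estimator remove?
- **Q2:** How close can an estimator come to the oracle that knows the optimal policy?
- **Q3:** Is estimating the optimal value easier than finding a near-optimal policy?

We answer all three for every $\Pi$ and all sample sizes, up to a factor $(\log|\Pi|)^{o(1)}$. Our main result is that the maximization bias of any set of policies is a lower bound on the error of every estimator, even under the promise that the optimal policy lies in that set (Theorem 5). It follows that pessimism attains every attainable guarantee that depends on the optimal policy, both for the value and for the regret (Theorem 6). This gives a formula for the price of the oracle rate (Corollary 8). The answer to Q3 is also negative for i.i.d. contextual bandit data, for every fixed policy class and context distribution (Theorem 11).

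Lower bounds for nonsmooth functionals are usually proved by matching the moments of two product priors. A general policy class has no product structure that accounts for its complexity. Our replacement, Lemma 15, matches moments over an arbitrary finite set of vectors, in any dimension, under Gaussian or Poisson noise.

## 2 Problem Definition and Preliminaries

**Notations.** The letters $c,C$ denote positive universal constants, and $|\cdot|$ is the Euclidean norm of a vector or tensor. We write

$$\ell:=\log|\Pi|,\qquad L:=\exp\Big(C\sqrt{\log(\ell+16)\,\log\log(\ell+16)}\Big)=\ell^{o(1)} .$$

Constants, including the one in $L$, may change between statements. In particular, $L$ absorbs constants and powers of $\log(2+\ell)$.

**The optimal value estimation problem.** Arm $i\in[K]$ has an unknown mean $\mu_i\in\mathbb R$, a known weight $p_i>0$, and $N_i\ge1$ samples with average $\hat\mu_i$. The class $\Pi$ is any known family of at least two nonempty subsets of $[K]$. We set

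$$V(\pi):=\sum_{i\in\pi}p_i\mu_i,\qquad V^*:=\max_{\pi\in\Pi}V(\pi),\qquad \mathrm{MSE}(\hat V):=\mathbb E(\hat V-V^*)^2 .$$

Estimators may be randomized. The following problems are special cases.

- *MME.* The policies are the singletons, and $p_i=1$.
- *Search trees with known chance probabilities.* An arm is a node–action pair, and $p_i$ is the product of the chance probabilities above it. A policy is the set of pairs that a deterministic strategy can reach.
- *Acyclic deterministic MDPs.* An arm is a state–action pair, and a policy is a path. Different paths may merge.
- *Contextual bandits with finitely many contexts.* An arm is a context–action pair, $p_i$ is the probability of its context, and $\Pi$ is any class of deterministic policies.

**Assumption 1.** All samples are independent, and each sample $X$ of arm $i$ satisfies $\mathbb Ee^{s(X-\mu_i)}\le e^{s^2/2}$ for all $s\in\mathbb R$.

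An instance is *Gaussian* if every arm $i$ has law $\mathcal N(\mu_i,1)$. Let $\hat V(\pi):=\sum_{i\in\pi}p_i\hat\mu_i$ and $Z_\pi:=\hat V(\pi)-V(\pi)$. With $\sigma_i:=p_i/\sqrt{N_i}$, define

$$\sigma(\pi)^2:=\sum_{i\in\pi}\sigma_i^2,\qquad d(\pi,\pi'):=\sum_{i\in\pi\triangle\pi'}\sigma_i^2 .$$

Both $d$ and $\sqrt d$ are metrics. We write $\sigma_{\min}$ and $\sigma_{\max}$ for the extreme values of $\sigma(\pi)$. The *oracle* is told an optimal policy $\pi^*$ and reports $\hat V(\pi^*)$. On Gaussian instances its MSE is $\sigma(\pi^*)^2$.

**The plug-in estimator.** The analogue of the largest empirical mean (LEM) is $\hat V^{\rm LEM}:=\max_\pi\hat V(\pi)$. For nonempty $S\subseteq\Pi$, define the *maximization bias*

$$B(S):=\mathbb E\max_{\pi\in S}Z_\pi\qquad\text{under Gaussian noise.}$$

We have $Z_{\pi^*}\le\hat V^{\rm LEM}-V^*\le\max_\pi Z_\pi$. Hence $B(\Pi)$ is the largest bias of LEM over Gaussian instances, and it is attained at $\mu=0$. Since $\mathrm{Var}(\max_\pi Z_\pi)\le\sigma_{\max}^2$, every Gaussian instance satisfies

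$$\mathrm{MSE}(\hat V^{\rm LEM})\le B(\Pi)^2+2\sigma_{\max}^2 .\tag{1}$$

The oracle's error depends on which policy is optimal. We study all guarantees of this form.

**Definition 2.** A function $r:\Pi\to(0,\infty)$ is *achievable* if a single estimator satisfies $\mathrm{MSE}\le r(\pi^*)^2$ for every Gaussian instance and every policy $\pi^*$ that is optimal for it. The *price of the oracle rate* is $\rho_*^2$, where $\rho_*:=\inf\{\rho:\ \rho\,\sigma(\cdot)\text{ is achievable}\}$.

Requiring the bound only when the optimum is unique gives the same notion. To see this, break ties by a vanishing perturbation and apply Fatou's lemma.

## 3 Warmup: Pessimism and the Price for a Single State

For a penalty $\gamma:\Pi\to[0,\infty)$, the *pessimistic estimator* returns

$$\hat V^\gamma:=\max_{\pi\in\Pi}\{\hat V(\pi)-\gamma(\pi)\}$$

together with a maximizing policy $\hat\pi$. Its analysis is standard.

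**Lemma 3.** Let $\Xi:=\max_\pi(Z_\pi-\gamma(\pi))_+$. For every optimal $\pi^*$, both $|\hat V^\gamma-V^*|$ and $V^*-V(\hat\pi)$ are at most $\gamma(\pi^*)+|Z_{\pi^*}|+\Xi$.

*Proof.* We have $V^*+Z_{\pi^*}-\gamma(\pi^*)\le\hat V^\gamma\le V(\hat\pi)+\Xi\le V^*+\Xi$. ∎

For MME, elementary arguments show that this is optimal. In particular, a logarithmic factor in the oracle guarantee of Nguyen et al. (2025) is necessary.

**Proposition 4.** For MME, $\rho_*^2=\Theta\big(\log\sum_iN_{\max}/N_i\big)$, where $N_{\max}:=\max_iN_i$.

The proof is in Appendix E. It hides one good arm among arms that are otherwise tied. This method is too weak in general. For $H$ independent binary choices with $N_i=1$, a chi-squared test detects any departure from a tie that raises the optimal value above the average value by $CH^{3/4}$, whereas the bias is of order $H$. A sharp lower bound must therefore compare two priors that both carry detectable signal.

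## 4 No Estimator Is Much Better than Pessimism

Our main theorem holds for every choice of $\Pi$, $(p_i)$ and $(N_i)$.

**Theorem 5.** For every nonempty $S\subseteq\Pi$ and every estimator $\hat V$, there is a Gaussian instance whose unique optimal policy belongs to $S$ and for which

$$\mathbb E|\hat V-V^*|\ \ge\ B(S)/L .$$

The proof is in Appendix B, and we explain it at the end of this section. Because $S$ is arbitrary, the theorem applies to the level sets of any achievable guarantee. This gives the next result.

**Theorem 6.** Let $r$ be achievable and take $\gamma:=L\,r$. For every instance satisfying Assumption 1 and every optimal $\pi^*$,

$$\mathrm{MSE}(\hat V^\gamma)\le9L^2r(\pi^*)^2\qquad\text{and}\qquad\mathbb E\big(V^*-V(\hat\pi)\big)^2\le9L^2r(\pi^*)^2 .$$

The proof is in Appendix C. The second inequality answers Q3. Whenever some estimator can guarantee accuracy $r(\pi^*)$ for the value, pessimism finds a policy whose regret is nearly as small. The three corollaries below are proved in Appendix A.

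**The worst case.** A constant $r$ answers Q1.

**Corollary 7.** With suprema over Gaussian instances,

$$\frac{B(\Pi)+\sigma_{\max}}{L}\le\inf_{\hat V}\sup_\mu\sqrt{\mathrm{MSE}(\hat V)}\le\sup_\mu\sqrt{\mathrm{MSE}(\hat V^{\rm LEM})}\le\sqrt2\,\big(B(\Pi)+\sigma_{\max}\big).$$

In a search tree with fixed sample sizes, the lower bound covers every way of composing backup rules, as well as estimators that process the whole tree at once.

**The oracle rate.** Taking $r$ proportional to $\sigma(\cdot)$ answers Q2.

**Corollary 8.** Let $\beta$ be the smallest number that is at least $1$ and satisfies

$$\mathbb E\max_{\pi\in\Pi}\big(Z_\pi-\beta\sigma(\pi)\big)_+^2\le\beta^2\sigma_{\min}^2\qquad\text{under Gaussian noise.}$$

Then $\beta/L\le\rho_*\le3\beta$. If all policies have the same $\sigma(\pi)=\sigma$, then $\beta=\Theta(1+B(\Pi)/\sigma)$.

For example, a chain of $H$ binary choices with $N$ samples per action has $B(\Pi)\asymp H/\sqrt N$ and $\sigma^2=H/N$. Its price is $H^{1-o(1)}$. For this product problem, Cai and Low (2011) give the exact order $H/\log H$, so $L$ cannot be replaced by a constant.

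**An instance-dependent bound.** Let $\Delta_\mu(\pi):=V^*-V(\pi)$ at the instance $\mu$, and let $\Pi_\varepsilon:=\{\pi:\Delta_\mu(\pi)\le\varepsilon\}$.

**Corollary 9.** For every $\mu$, every $\varepsilon\ge0$ and every estimator, there is a Gaussian instance $\mu'$ with $\Delta_{\mu'}(\pi)\ge\Delta_\mu(\pi)-\varepsilon$ for all $\pi$, at which $\mathbb E|\hat V-V^*|\ge B(\Pi_\varepsilon)/L-\varepsilon$.

An estimator such as HAVER can be very accurate at a particular instance with many ties. Taking $\varepsilon=0$ shows that this accuracy cannot extend to all instances whose gaps are at least as large.

**General MDPs.** When stochastic paths merge, the weight of an arm depends on the policy. Every finite MDP with known transitions and Gaussian rewards still has the following form. We observe $Y\sim\mathcal N(\theta,I)$, and $V(\pi)=\langle v^\pi,\theta\rangle$ for known vectors $v^\pi$. Here $v_i^\pi$ is the occupancy of pair $i$ divided by $\sqrt{N_i}$, and $Z_\pi=\langle v^\pi,Y-\theta\rangle$.

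**Proposition 10.** For arbitrary vectors $v^\pi$, every estimator has

$$\mathbb E|\hat V-V^*|\ge\frac{c\,B(\Pi)}{(1+\ell)^{1/4}\log(2+\ell)}$$

at some $\theta$. For arbitrary vectors, the exponent $1/4$ cannot be lowered.

The proof is in Appendix E. The extremal example is a net of the Euclidean sphere, so Theorem 5 does need some structure.

**Interpretation of Theorem 5.** Draw policies $\pi_0,\dots,\pi_m$ independently from a prior on $S$, and let them vote on each arm with positive weights $x_0,\dots,x_m$. An arm's mean is proportional to its votes in favor minus its votes against. If $x_0>x_1+\dots+x_m$, the arms with positive mean are exactly those of $\pi_0$. The optimal value is then explicit, whatever the class $\Pi$ is. For a fixed total weight, its expectation increases linearly in $x_0$.

It remains to hide $x_0$. The prior matters here, because if the voters fall into recognizable types, the data may reveal each weight separately. We choose the prior by a variational problem that rules out such types and keeps most of the entropy. Under this prior, the law of the data is almost determined by the first $m$ power sums of $x$. These do not determine $x_0$, since there are $m+1$ weights. Changing $x_0$ with the power sums fixed costs a factor $e^{O(m\log m)}$, and hiding the higher power sums costs $\ell^{1/(2m)}$. Balancing the two gives $L$.

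## 5 Logged Contextual Bandit Data

The same conclusion holds with bounded rewards and random contexts, even if no context is ever seen twice. We observe $n\ge A$ independent triples $(z_t,b_t,X_t)$. The context $z_t$ has a known law $\mathcal D$, the action $b_t$ is uniform on $[A]$ and independent of $z_t$, and the reward $X_t\in[0,1]$ has mean $\mu(z_t,b_t)$. The class $\Pi$ is any finite set of measurable maps from contexts to actions, and $V(\pi):=\mathbb E\,\mu(z,\pi(z))$.

In this model we put $d(\pi,\pi'):=\mathcal D(\pi\ne\pi')$. In both models, $\mathsf N(S,\delta)$ is the smallest size of a subset of $S$ that has a point within $d$-distance $\delta$ of every point of $S$. Define

$$\varepsilon_n:=\sqrt{A/n}+\sup_{0<\delta\le1}\min\Big\{\delta,\ \sqrt{A\,\delta\log\mathsf N(\Pi,\delta)/n}\Big\}.$$

**Theorem 11.** The following hold for every $\mathcal D$ and $\Pi$.

(a) There are an estimator $\hat V$ and a data-dependent policy $\hat\pi$ such that, on every instance,
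$$\mathbb E|\hat V-V^*|+\mathbb E[V^*-V(\hat\pi)]\le C\log(2+\ell)\,\varepsilon_n .$$

(b) Every estimator has $\mathbb E|\hat V-V^*|\ge\varepsilon_n/L$ on some instance with Bernoulli rewards in which a policy of $\Pi$ chooses the best action at every context.

The proof is in Appendix D. As an example, take two actions, contexts $z\sim\mathcal N(0,I_D)$ and halfspace policies. Some $e^{cD}$ halfspaces disagree pairwise with probability above $1/3$. Applying (b) to them shows that, for $n\ge D$, every estimator has worst-case error at least $D^{-o(1)}\sqrt{D/n}$, even when the best of all policies is known to be a halfspace. The $\sqrt D$ saving of Kong et al. (2020) therefore needs the *rewards* to be linear. A linear optimal policy is not enough.

## 6 Related Work

**Maximum mean estimation.** Double, weighted and maxmin estimators control the sign or size of the bias of one backup (van Hasselt, 2010; D'Eramo et al., 2016; Lan et al., 2020). The oracle benchmark, and the use of pessimism to meet it in MSE, are due to Nguyen et al. (2025). Pessimism is standard in offline policy learning (Swaminathan and Joachims, 2015; Jin et al., 2021), and Ponomarev and Semenova (2024) study lower confidence bounds for the optimal value. Our upper bounds use these familiar ideas. The contribution here is the converse.

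**Estimation versus learning.** Kong and Valiant (2018) and Kong et al. (2020) estimate optimal values in linear models with far fewer samples than learning requires. Lee et al. (2023) show that this can fail for general context distributions. Blais et al. (2021) prove testing lower bounds from variants of the VC dimension. In both of these lower bounds the distribution of inputs is chosen adversarially, whereas ours holds for each fixed distribution. Reductions from learning to refutation (Vadhan, 2017; Kothari and Livni, 2018) apply to general classes, with a polynomial loss in sample size.

**Moment matching.** The method goes back to Lepski et al. (1999), and was developed by Cai and Low (2011), Wu and Yang (2016) and, for tolerant testing, Kania et al. (2025). These works start from product priors. Our extension borrows three tools.

- Stein kernels under a Poincaré inequality were constructed by Courtade et al. (2019) and iterated by Fathi (2021).
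- The variational problem in Lemma 16 is related to the envelope characterization of strong data processing (Anantharam et al., 2013) and to low-entropy decompositions of measures (Eldan, 2020).
- Deducing a Poincaré inequality from conservation of variance along a noisy channel is the principle behind localization schemes (Chen and Eldan, 2022).

To our knowledge, their combination in Lemma 15 is new, as are Theorems 5, 6 and 11(b).

## 7 Conclusion and Future Work

For every class of policies that select subsets of arms, the worst-case maximization bias is irreducible up to a factor $(\log|\Pi|)^{o(1)}$, and pessimism attains every achievable guarantee up to that factor. Two questions remain. We do not know whether $L$ can be reduced to a power of $\log\ell$, so our results leave room for useful bias corrections at moderate problem sizes. For MDPs in which stochastic paths merge, we prove only Proposition 10, and it is open which of them allow a polynomial gain.

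# Appendix

For Gaussian instances we use the sufficient statistic $Y:=(\sqrt{N_i}\,\hat\mu_i)_i\sim\mathcal N(\theta,I)$, where $\theta_i:=\sqrt{N_i}\,\mu_i$. With $v^\pi:=(\sigma_i\mathbf 1\{i\in\pi\})_i$, we have

$$V(\pi)=\langle v^\pi,\theta\rangle,\qquad|v^\pi|=\sigma(\pi),\qquad|v^\pi-v^{\pi'}|^2=d(\pi,\pi').$$

## A Proofs of the Corollaries

**Proof of Corollary 7.** The upper bound is (1). If a constant $r$ is achievable, then $r\ge B(\Pi)/L$ by Theorem 5, and $r\ge\sigma_{\max}/3$ by Lemma 17. ∎

**Proof of Corollary 8.** Lemma 3 with $\gamma=\beta\sigma(\cdot)$ gives
$$\sqrt{\mathrm{MSE}}\le(\beta+1)\sigma(\pi^*)+\beta\sigma_{\min}\le3\beta\sigma(\pi^*).$$
Conversely, suppose that $\rho\sigma(\cdot)$ is achievable. Lemma 17 gives $\rho\ge1/3$, so $L\rho\ge1$. By (10), the number $L\rho$ satisfies the inequality that defines $\beta$. Hence $\beta\le L\rho$.

If $\sigma(\cdot)\equiv\sigma$, the defining inequality implies $B(\Pi)-\beta\sigma\le\beta\sigma$. It holds at $1+B(\Pi)/\sigma$ because $\mathrm{Var}(\max_\pi Z_\pi)\le\sigma^2$. ∎

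**Proof of Corollary 9.** Given data from an instance $\nu$, add $\mu_i$ to each sample of arm $i$, apply $\hat V$, and subtract $V^*(\mu)$. By Theorem 5, this estimator of $V^*(\nu)$ has error at least $B(\Pi_\varepsilon)/L$ at some $\nu$ whose optimal policy lies in $\Pi_\varepsilon$. For this $\nu$,
$$V^*(\mu)+V^*(\nu)-\varepsilon\le V^*(\mu+\nu)\le V^*(\mu)+V^*(\nu).$$
Both claims follow with $\mu'=\mu+\nu$. ∎

## B Proof of Theorem 5

Define $J(S):=\int_0^\infty\sqrt{\log\mathsf N(S,\epsilon^2)}\,\mathrm d\epsilon$. Under Assumption 1, $Z_\pi-Z_{\pi'}$ is sub-Gaussian with variance proxy $d(\pi,\pi')$. Dudley's inequality (Vershynin, 2018, Theorems 8.1.3 and 8.1.6), together with the tail bound for a single $Z_\pi$, gives for all $\xi\ge0$

$$B(S)\le CJ(S),\qquad\mathbb P\Big(\max_{\pi\in S}Z_\pi>C\big(J(S)+\xi\max_{\pi\in S}\sigma(\pi)\big)\Big)\le3e^{-\xi^2}.\tag{2}$$

Call $U\subseteq\Pi$ a *$\delta$-cluster* if $|U|\ge2$, distinct members of $U$ are at $d$-distance more than $\delta$, and some center $\pi_c\in\Pi$ is within $d$-distance $2\delta$ of every member.

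*Proof of Theorem 5.* We may assume $|S|\ge2$, since otherwise $B(S)=J(S)=0$. By Lemma 12(b), $S$ contains a $\delta$-cluster $U$ with $J(S)\le C\log(2+\ell)\sqrt{\delta\log|U|}$. Lemma 13(a) then gives a Gaussian instance whose unique optimal policy lies in $S$ and for which

$$\mathbb E|\hat V-V^*|\ge J(S)/L .\tag{3}$$

The theorem follows from (2). ∎

**Lemma 12.** (a) If $\mathsf N(S,\delta)\ge2$, then $S$ contains a $\delta'$-cluster $U$ with $\delta'\ge\delta$ and $\delta'\log|U|\ge\frac\delta2\log\mathsf N(S,\delta)$.

(b) If $\sqrt d$ is a metric and $|S|\ge2$, then for some $\delta$ the set $S$ contains a $\delta$-cluster $U$ with $J(S)\le C\log(2+\ell)\sqrt{\delta\log|U|}$.

*Proof.* (a) Let $M_i$ be the largest size of a subset of $S$ that has pairwise distances above $2^i\delta$ and lies within $2^{i+1}\delta$ of a point of $S$. A maximal separated subset of a ball covers that ball, so $\mathsf N(S,2^i\delta)\le M_i\,\mathsf N(S,2^{i+1}\delta)$. Thus $\log\mathsf N(S,\delta)\le\sum_{i\ge0}\log M_i$, and some $i$ has $\log M_i\ge2^{-i-1}\log\mathsf N(S,\delta)$. Take $\delta'=2^i\delta$.

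(b) Let $\kappa:=\sup_\delta\sqrt{\delta\log\mathsf N(S,\delta)}$, and let $R$ be the diameter of $S$ in $\sqrt d$. Since $\mathsf N(S,\epsilon^2)\ge2$ for $\epsilon<R/2$, we have $R\le C\kappa$. The integrand of $J(S)$ vanishes for $\epsilon\ge R$ and is at most $\min(\sqrt\ell,\kappa/\epsilon)$. Splitting the integral at $R/\sqrt{1+\ell}$ gives $J(S)\le R+\kappa\log(1+\ell)$. Now apply (a) at a scale that attains at least $\kappa/2$. ∎

The next lemma treats both data models at once.

**Lemma 13.** Let $U$ be a $\delta$-cluster, let $k:=\log|U|$, and let $\hat V$ be any estimator.

(a) In the model of Section 2, $\mathbb E|\hat V-V^*|\ge\sqrt{\delta k}/L$ on a Gaussian instance whose unique optimal policy lies in $U$.

(b) In the model of Section 5, $\mathbb E|\hat V-V^*|\ge\min\{\delta,\sqrt{A\delta k/n}\}/L$ on a Bernoulli instance in which a policy of $U$ is best at every context.

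*Proof.* **Step 1: the weights.** For an integer $m\ge1$ chosen below, set

$$\eta:=\frac1{12m^2},\qquad h:=\frac{\eta^3}{512\,m\,(1+k)^{1/(2m)}} .$$

Let $x(t)$ be $h$ times the path of Lemma 14. Along it, the total $\bar x:=\sum_jx_j\le h$ is constant and $x_0>\bar x/2$. The first $m$ power sums are constant, the $\ell_1$-length is at most $h$, and $x_0$ changes by at least $h\eta^{m+2}$.

**Step 2: the instances for (a).** Put $\alpha:=\sqrt{k/(16\delta)}$. Given $\pi_0,\dots,\pi_m\in U$, let

$$\theta_i:=\alpha\sigma_i\sum_{j=0}^mx_j\big(\mathbf 1\{i\in\pi_j\}-\tfrac12\big).$$

Since $x_0>\bar x/2$, the coordinate $\theta_i$ is positive on $\pi_0$ and negative elsewhere. Hence $\pi_0$ is the unique optimal policy, and

$$V^*=\alpha\sum_jx_j\Big(\langle v^{\pi_0},v^{\pi_j}\rangle-\tfrac12|v^{\pi_0}|^2\Big)=\frac\alpha2\sum_jx_j\big(\sigma(\pi_j)^2-d(\pi_j,\pi_0)\big).\tag{4}$$

We can write $\theta=\theta^\circ+\sum_jx_ju^{\pi_j}$ with $u^\pi:=\alpha(v^\pi-v^{\pi_c})$. The vector $\theta^\circ$ depends on $x$ only through $\bar x$, and $|u^\pi|^2\le2\alpha^2\delta=k/8$.

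**Step 3: the instances for (b).** Put $\alpha:=\min\{1/2,\sqrt{Ak/(64n\delta)}\}$. Give the pair $(z,b)$ a Bernoulli reward with mean $(1+\varphi(z,b))/2$, where
$$\varphi(z,b):=\alpha\sum_jx_j\mathbf 1\{\pi_j(z)=b\}.$$
The best action is always $\pi_0(z)$, so

$$V^*=\frac12+\frac\alpha2\sum_jx_j\big(1-d(\pi_j,\pi_0)\big).\tag{5}$$

Partition the contexts into finitely many atoms on which all policies of $U\cup\{\pi_c\}$ are constant, and discard the null atoms. Suppose the sample size is $M\sim\mathrm{Poi}(2n)$. The counts of the cells (atom $E$, action $b$, reward $1$ or $0$) are then sufficient. They are independent Poisson variables with means $\lambda(1\pm\varphi)$, where $\lambda=n\mathcal D(E)/A$.

This is the Poisson experiment defined before Lemma 15, with $\theta=\theta^\circ+\sum_jx_ju^{\pi_j}$ and coordinates

$$\theta^\circ=\pm\sqrt\lambda\,\alpha\bar x\,\mathbf 1\{\pi_c=b\},\qquad u^\pi=\pm\sqrt\lambda\,\alpha\big(\mathbf 1\{\pi=b\}-\mathbf 1\{\pi_c=b\}\big).$$

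We have $|u^\pi|^2=4\alpha^2n\,d(\pi,\pi_c)/A\le k/8$, and the coordinatewise conditions of Lemma 15 hold.

**Step 4: the values differ.** In either model, draw $\pi_0,\dots,\pi_m$ independently from the law $q$ of Lemma 15. The two ends of the path define two priors on instances. Two independent draws from $q$ differ with probability at least $1-\max q\ge1/8$, so $\bar d:=\mathbb E\,d(\pi_0,\pi_1)\ge\delta/8$. By (4) or (5), along the path,

$$\mathbb EV^*=\text{constant}+\tfrac12\alpha\bar d\,x_0 .$$

The two prior means of $V^*$ therefore differ by at least $\alpha\delta h\eta^{m+2}/16$.

**Step 5: the estimates do not.** We have $d(\pi_j,\pi_0)\le4\delta$, and in case (a) also $|\sigma(\pi_j)^2-\sigma(\pi_c)^2|\le2\delta$. Hence, under both priors, $V^*$ lies in one fixed interval of length $4\alpha\delta h$. Clipping $\hat V$ to this interval does not increase its error. Write the clipped estimator as the midpoint plus $2\alpha\delta h\,g$, where $|g|\le1$.

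In case (a), apply Lemma 15 to the conditional expectation of $g$ given $Y$. In case (b), evaluate $g$ on the first $n$ samples if $M\ge n$, use $0$ otherwise, and condition on the counts. This multiplies $\mathbb Eg$ by $\mathbb P(M\ge n)\ge1/2$. In both cases, the two values of $\mathbb Eg$ differ by at most

$$2\sqrt k\,(4mh)^m\le2(\eta^3/128)^m\le\eta^{m+2}/64 .$$

So the two means of the clipped estimator differ by at most $\alpha\delta h\eta^{m+2}/32$. Comparing with Step 4, some instance in the support of one of the priors has

$$\mathbb E|\hat V-V^*|\ge\frac{\alpha\delta h\eta^{m+2}}{64}\ge\alpha\delta\exp\Big(-Cm\log(2m)-\frac{\log(1+k)}{2m}\Big).$$

Take $m:=\big\lceil\sqrt{\log(\ell+16)/\log\log(\ell+16)}\,\big\rceil$. Since $k\le\ell$, the last bound is at least $\alpha\delta/L$. Substituting $\alpha$ proves both claims. ∎

**Lemma 14.** Let $m\ge1$ and $\eta:=1/(12m^2)$. There is a smooth path $y(t)\in(0,1)^{m+1}$ of $\ell_1$-length at most $1$ with these properties:

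- $y_0>\sum_{j\ge1}y_j$ and $\sum_jy_j\le1$ throughout;
- $\sum_jy_j^r$ is constant for $r=1,\dots,m$;
- the values of $y_0$ at the two ends differ by at least $\eta^{m+2}$.

*Proof.* Let $c_0:=1/2$ and $c_j:=2j\eta$ for $1\le j\le m$, and put $Q(y):=\prod_{j=0}^m(y-c_j)$. The intervals $I_j:=(c_j-\eta,c_j+\eta)$ are disjoint. At the two endpoints of each, $Q$ has opposite signs and absolute value at least $\eta^{m+1}$.

For $|t|\le\eta^{m+1}/2$, the polynomial $Q-t$ therefore has one simple root $y_j(t)$ in each $I_j$. These roots are smooth and monotone in $t$, with $\dot y_j=1/Q'(y_j)$. The path has length at most $2\eta(m+1)\le1$. Moreover, $5/12<y_0<7/12$ and $\sum_{j\ge1}y_j\le m(m+2)\eta\le1/4$.

Only the constant coefficient of $Q-t$ varies, so the first $m$ power sums of the roots are constant by Newton's identities. Finally, $|Q'|\le m+1\le1/\eta$ on $[0,1]$. Thus $|\dot y_0|\ge\eta$ on a parameter interval of length $\eta^{m+1}$. ∎

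### Moment matching without product structure

We consider two experiments with parameter $\theta\in\mathbb R^D$. Each comes with a gradient $\nabla$ and a noise variable $\Gamma$.

- *Gaussian.* $P_\theta:=\mathcal N(\theta,I)$, the gradient is the usual one, and $\Gamma\sim\mathcal N(0,I/2)$.
- *Poisson.* Given $\lambda_i>0$, let $P_\theta:=\bigotimes_i\mathrm{Poi}(\lambda_i+\sqrt{\lambda_i}\,\theta_i)$ for $|\theta_i|\le\sqrt{\lambda_i}/2$. Here $(\nabla F)_i(y):=\sqrt{\lambda_i}\,(F(y+e_i)-F(y))$ and $\Gamma\sim\bigotimes_i\mathrm{Poi}(\lambda_i/2)$.

Call $F$ *regular* if $F$ and $\nabla F$ are bounded and continuous. Both experiments satisfy the following standard facts (Boucheron et al., 2013; Last and Penrose, 2017, Chapter 18).

- **(F1)** $\mathrm{KL}(P_\theta\|P_0)\le|\theta|^2$.
- **(F2)** $\mathrm{Var}_{P_\theta}(F)\le2\,\mathbb E_{P_\theta}|\nabla F|^2$ for regular $F$. This is the Gaussian or Poisson Poincaré inequality.
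- **(F3)** If $|g|\le1$ and $G(y):=\mathbb Eg(y+\Gamma)$, then $|\nabla^rG(y)|^2\le2^rr!$ for all $r$ and $y$. Indeed, Parseval's identity in the Hermite or Charlier basis reads $\sum_{r\ge0}|\nabla^rG(y)|^2/(2^rr!)=\mathbb Eg(y+\Gamma)^2$.

**Lemma 15.** Let $U$ be a finite set with $k:=\log|U|>0$. Let $\theta^\circ$ and $(u^\pi)_{\pi\in U}$ be vectors with $|u^\pi|^2\le k/8$. In the Poisson case, assume also that $|u_i^\pi|\le\sqrt{\lambda_i}/2$ and $|\theta_i^\circ|\le\sqrt{\lambda_i}/8$. Then there is a law $q$ on $U$ with $\max q\le7/8$ and the following property.

Let $m\ge1$, and let $g$ be measurable with $|g|\le1$. Draw $\pi_0,\dots,\pi_m$ independently from $q$, draw $Y\sim P_\theta$ with $\theta=\theta^\circ+\sum_jx_ju^{\pi_j}$, and put $\Psi(x):=\mathbb Eg(Y)$. Let $x(t)$ be a smooth path of $\ell_1$-length $\Lambda$ with $\sum_j|x_j|\le1/8$ and $\max_j|x_j|\le h$, and with all $x_j>0$ in the Poisson case. If $\sum_jx_j^r$ is constant for $r=1,\dots,m$, then the values of $\Psi$ at the two ends differ by at most

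$$\sqrt k\,(4mh)^m\Lambda .$$

*Proof.* Take $q$ from Lemma 16. Let $\pi\sim q$ and, given $\pi$, let $W\sim P_{u^\pi}$. Write $\|\tau\|:=(\mathbb E|\tau(W)|^2)^{1/2}$.

**Step 1: Stein kernels.** Let $\tau$ be tensor-valued with $\|\tau\|<\infty$. Applying (8) to each coordinate of a regular $F$ of the same shape gives

$$\big|\mathbb E\langle\tau,F\rangle-\langle\mathbb E\tau,\mathbb EF\rangle\big|\le\|\tau\|\,\|F-\mathbb EF\|\le2\|\tau\|\,\|\nabla F\| .$$

The expression inside the absolute value is therefore a bounded linear functional of $\nabla F$. By the Riesz representation theorem, there is $\tau'$ with $\|\tau'\|\le2\|\tau\|$ and

$$\mathbb E\langle\tau,F\rangle=\langle\mathbb E\tau,\mathbb EF\rangle+\mathbb E\langle\tau',\nabla F\rangle\qquad\text{for all regular }F.\tag{6}$$

Define $\tau_1(W):=\mathbb E[u^\pi\mid W]$ and $\tau_{r+1}:=\tau_r'$. Then $\|\tau_{m+1}\|\le2^m\sqrt{k/8}$.

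**Step 2: isolating one draw.** Write $Y=Y'+\Gamma$ with $\Gamma$ independent of everything else. Given $\theta$, the variable $Y'$ has law $\mathcal N(\theta,I/2)$ or $\bigotimes_i\mathrm{Poi}(\lambda_i/2+\sqrt{\lambda_i}\,\theta_i)$. With $G$ as in (F3), we have $\Psi(x)=\mathbb EG(Y')$. In both experiments the gradient in $\theta$ of $\mathbb E[G(Y')\mid\theta]$ is $\mathbb E[\nabla G(Y')\mid\theta]$. Hence

$$\partial_j\Psi(x)=\mathbb E\langle u^{\pi_j},\nabla G(Y')\rangle .$$

Fix $j$, put $\theta^-:=\theta-x_ju^{\pi_j}$, and let $W\sim P_{u^{\pi_j}}$. We can realize $Y'$ as $T(W)+R$, with $R$ independent of $(\pi_j,W,T)$, as follows.

- In the Gaussian case, $T(w)=x_jw$ and $R\sim\mathcal N(\theta^-,(\frac12-x_j^2)I)$.
- In the Poisson case, $T$ keeps each point independently with probability $x_j$, and $R$ has independent Poisson coordinates with means $(\frac12-x_j)\lambda_i+\sqrt{\lambda_i}\,\theta_i^-$. The hypotheses make these means positive.

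Define $F_r(w):=\mathbb E\nabla^rG(T(w)+R)$. In both cases,

$$\nabla F_r=x_jF_{r+1},\qquad|F_r|^2\le2^rr!,\qquad\mathbb EF_r(W)=\mathbb E\nabla^rG(Y'),\qquad\partial_j\Psi=\mathbb E\langle\tau_1,F_1\rangle .$$

In the Poisson case, the first identity holds because an added point survives $T$ with probability $x_j$.

**Step 3: cancellation.** Applying (6) $m$ times gives

$$\partial_j\Psi(x)=\sum_{r=1}^mx_j^{r-1}\big\langle\mathbb E\tau_r,\mathbb E\nabla^rG(Y')\big\rangle+x_j^m\,\mathbb E\langle\tau_{m+1},F_{m+1}\rangle .\tag{7}$$

The inner products in the sum depend on $x$ but not on $j$. Since $(m+1)!\le(2m)^m$, the last term has absolute value at most

$$h^m2^m\sqrt{k/8}\,\sqrt{2^{m+1}(m+1)!}\le\sqrt k\,(4mh)^m .$$

Multiply (7) by $\dot x_j$ and sum over $j$. The first $m$ terms vanish, because $\sum_jx_j^{r-1}\dot x_j=0$ for $r\le m$. Integrating the remainder along the path proves the lemma. ∎

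**Lemma 16.** Under the hypotheses of Lemma 15, there is a law $q$ on $U$ with $\max q\le7/8$ such that, for $\pi\sim q$ and $W\sim P_{u^\pi}$, every regular $F$ satisfies

$$\mathrm{Var}\,F(W)\le4\,\mathbb E|\nabla F(W)|^2 .\tag{8}$$

*Proof.* Let $\bar P_q:=\sum_\pi q(\pi)P_{u^\pi}$, and let $\mathrm{Ent}$ denote Shannon entropy. Choose $q$ to maximize the continuous function

$$\Phi(q):=\mathrm{KL}(\bar P_q\|P_0)+\tfrac12\mathrm{Ent}(q)$$

on the simplex.

**The law $q$ is spread out.** By (F1) and convexity, the divergence lies in $[0,k/8]$. Comparison with the uniform law gives $\mathrm{Ent}(q)\ge3k/4$. If some point had mass above $7/8$, then $\mathrm{Ent}(q)$ would be at most $k/8$ plus the binary entropy of $1/8$. That entropy is below $0.38<\frac58\log2\le\frac58k$, a contradiction.

**Noise hides half of the variance.** Let $\psi$ be a function on the support of $q$ with $\mathbb E\psi(\pi)=0$. Put $\bar\psi(W):=\mathbb E[\psi(\pi)\mid W]$, which is bounded. For small $|t|$, the law $q_t:=(1+t\psi)q$ has $\bar P_{q_t}=(1+t\bar\psi)\bar P_q$. Therefore $\mathrm{KL}(\bar P_{q_t}\|P_0)$ equals $\mathbb E[(1+t\bar\psi)\log(1+t\bar\psi)]$ plus an affine function of $t$. Maximality of $q$ gives

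$$0\ge\frac{\mathrm d^2}{\mathrm dt^2}\Phi(q_t)\Big|_{t=0}=\mathbb E\bar\psi^2-\tfrac12\mathbb E\psi^2 .$$

Now assume $\mathbb EF(W)=0$ and take $\psi(\pi):=\mathbb E[F(W)\mid\pi]$. Then
$$\mathbb E\psi^2=\mathbb E[\bar\psi F]\le\big(\tfrac12\mathbb E\psi^2\cdot\mathrm{Var}F\big)^{1/2},$$
so $\mathbb E\psi^2\le\frac12\mathrm{Var}F$. By (F2),

$$\mathrm{Var}F=\mathbb E\,\mathrm{Var}(F\mid\pi)+\mathbb E\psi^2\le2\,\mathbb E|\nabla F|^2+\tfrac12\mathrm{Var}F .$$

Rearranging proves (8). ∎

## C Proof of Theorem 6

*Proof.* Let $r_\circ:=\min_\pi r(\pi)$. For $j\ge0$, put $r_j:=2^{j+1}r_\circ$ and $S_j:=\{\pi:r_j/2\le r(\pi)<r_j\}$. We omit empty sets.

The estimator that achieves $r$ has error at most $r_j$ whenever the optimal policy is in $S_j$. By (3), $J(S_j)\le L_1r_j$, where $L_1$ denotes the factor in (3). By Lemma 17, $\sigma(\pi)\le4r_j/\sqrt{1+j}$ on $S_j$.

Apply (2) with $\xi=2\sqrt{1+j}+s$, where $s\ge0$, and choose $L\ge2C(L_1+8)$. Since $Lr(\pi)\ge Lr_j/2$ on $S_j$, we obtain

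$$\mathbb P\Big(\max_{\pi\in S_j}\big(Z_\pi-Lr(\pi)\big)>4Csr_j\Big)\le3e^{-4j}e^{-s^2}.\tag{9}$$

Integrate (9) and sum over $j$. For a large enough constant in $L$,

$$\mathbb E\max_{\pi\in\Pi}\big(Z_\pi-Lr(\pi)\big)_+^2\le C\sum_{j\ge0}e^{-4j}r_j^2\le L^2r_\circ^2 .\tag{10}$$

Also $\mathbb EZ_{\pi^*}^2\le\sigma(\pi^*)^2\le9r(\pi^*)^2$. Each of the three terms in Lemma 3 thus has root mean square at most $Lr(\pi^*)$. ∎

The following is a form of the constrained risk inequality of Brown and Low (1996).

**Lemma 17.** If $r$ is achievable and $r_\circ:=\min_\pi r(\pi)$, then every $\pi$ satisfies
$$\sigma(\pi)\le3r(\pi)\qquad\text{and}\qquad\sigma(\pi)^2\log\big(r(\pi)/r_\circ\big)\le2r(\pi)^2 .$$

*Proof.* At $\theta=0$ every policy is optimal and $V^*=0$, so $\mathbb E_0\hat V^2\le r_\circ^2$. At $\theta=sv^\pi/\sigma(\pi)$ with $s>0$, the policy $\pi$ is optimal and $V^*=s\sigma(\pi)$. The likelihood ratio has second moment $e^{s^2}$ under $\theta=0$. By the Cauchy–Schwarz inequality,

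$$s\sigma(\pi)-r(\pi)\le\mathbb E_\theta\hat V\le e^{s^2/2}r_\circ .$$

Take $s=1$ for the first claim and $s=2r(\pi)/\sigma(\pi)$ for the second. ∎

## D Proof of Theorem 11

**Part (b).** Lemmas 12(a) and 13(b) give the supremum term of $\varepsilon_n$.

For the other term, fix $\pi\in\Pi$ and give reward $0$ to every action other than $\pi(z)$. Give $\pi(z)$ a Bernoulli reward with mean either $1/2$ or $1/2+\frac14\sqrt{A/n}$. The KL divergence between the two data laws is at most $1/4$. Le Cam's two-point inequality gives error at least $c\sqrt{A/n}$ on one of them.

**Part (a).** Let $\hat V(\pi):=\frac An\sum_tX_t\mathbf 1\{b_t=\pi(z_t)\}$ and $Z_\pi:=\hat V(\pi)-V(\pi)$. Put $\delta_j:=2^{-j}$, and let $\Pi_j\subseteq\Pi$ be a $\delta_j$-cover of size $\mathsf N_j:=\mathsf N(\Pi,\delta_j)$. Let $j_*$ be the largest $j$ with $A\log(2\mathsf N_j)\le n\delta_j$. This inequality holds at $j=0$ and, by monotonicity, at every $j\le j_*$. We output the maximum and a maximizer of $\hat V(\pi)$ over $\Pi_{j_*}$.

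Write $a_j:=\sqrt{A\delta_j\log(2\mathsf N_j)/n}$. By the definition of $\varepsilon_n$, we have $\min(\delta_j,a_j)\le\varepsilon_n$ for every $j$. Since $\delta_{j_*+1}<a_{j_*+1}$, it follows that $\delta_{j_*}\le2\varepsilon_n$. Restricting to $\Pi_{j_*}$ therefore loses at most $2\varepsilon_n$ in value. For $j\le j_*$ we have $a_j\le\delta_j$, so $a_j\le\varepsilon_n$.

Link each member of $\Pi_j$ to a nearest member of $\Pi_{j-1}$. For a linked pair, $\hat V(\pi)-\hat V(\pi')$ is an average of i.i.d. terms that are bounded by $A$ and have second moment at most $4A\delta_j$. By Bernstein's maximal inequality, for $1\le j\le j_*$ the expected maximum of $|Z_\pi-Z_{\pi'}|$ over the $\mathsf N_j$ links is at most

$$C\big(a_j+A\log(2\mathsf N_j)/n\big)\le2Ca_j .$$

The single member of $\Pi_0$ has $\mathbb E|Z_\pi|\le\sqrt{A/n}$. Hence

$$\mathbb E\max_{\pi\in\Pi_{j_*}}|Z_\pi|\le\sqrt{A/n}+C\sum_{j\ge1}\min\Big\{\varepsilon_n,\sqrt{2^{-j}A(1+\ell)/n}\Big\}\le C\log(2+\ell)\,\varepsilon_n .$$

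The estimation error and the regret are each at most $2\varepsilon_n+2\max_{\pi\in\Pi_{j_*}}|Z_\pi|$. ∎

## E Proofs of Propositions 4 and 10

**Proof of Proposition 4.** Let $\Sigma:=\sum_iN_{\max}/N_i=\sum_i\sigma_i^2/\sigma_{\min}^2\ge2$. With $\gamma(i):=\sigma_i\sqrt{2\log\Sigma}$, the sub-Gaussian tail bound gives
$$\mathbb E\,\Xi^2\le\sum_i2\sigma_i^2/\Sigma=2\sigma_{\min}^2 .$$
Lemma 3 then gives $\rho_*\le\sqrt{2\log\Sigma}+1+\sqrt2$.

Conversely, suppose that $\rho\sigma(\cdot)$ is achievable. Lemma 17 gives $\log(\sigma_{\max}/\sigma_{\min})\le2\rho^2$. Now let $\theta=se_I$, with $I$ uniform on $[K]$ and $s:=\sqrt{\log K}$. The likelihood ratio of this mixture to $\theta=0$ has second moment $1+(e^{s^2}-1)/K\le2$. If $s>\rho$, the Cauchy–Schwarz inequality gives

$$(s-\rho)\sigma_{\min}\le\mathbb E_{\rm mix}\hat V\le\sqrt2\,\rho\,\sigma_{\min}.$$

Thus $\log K\le6\rho^2$ in all cases, and $\log\Sigma\le\log K+2\log(\sigma_{\max}/\sigma_{\min})\le10\rho^2$. ∎

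**Proof of Proposition 10.** Remove duplicate vectors. We may assume that at least two remain. Put $d(\pi,\pi'):=|v^\pi-v^{\pi'}|^2$. By Dudley's inequality and Lemma 12(b), there is a $\delta$-cluster $U$ such that $k:=\log|U|$ satisfies $\sqrt{\delta k}\ge cB(\Pi)/\log(2+\ell)$.

Let $\alpha:=\sqrt{k/(16\delta)}$, $u^\pi:=\alpha(v^\pi-v^{\pi_c})$ and $h:=(1+k)^{-1/4}/16$. Apply Lemma 15 with $m=1$, $\theta^\circ=0$ and $x(t)=(t,-t)$ for $0\le t\le h$. It shows that the laws of $Y$ under $\theta=0$ and under the prior $\theta=\alpha h(v^{\pi_0}-v^{\pi_1})$ are within total variation $4\sqrt k\,h^2\le1/64$.

This prior is symmetric, and $V^*(\theta)+V^*(-\theta)\ge\alpha h\,d(\pi_0,\pi_1)$. Hence $V^*\ge w:=\alpha h\delta/2$ with prior probability at least $1/16$. If $\mathbb P_0(\hat V\ge w/2)\ge1/64$, the error at $\theta=0$ is at least $w/128$. Otherwise the event $\{V^*\ge w,\ \hat V<w/2\}$ has probability at least $1/32$ under the prior. In both cases some instance has error at least $w/128\ge c\sqrt{\delta k}/(1+\ell)^{1/4}$. This proves the lower bound.

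For sharpness, let the vectors form an $\epsilon$-net of the unit sphere of $\mathbb R^D$ with $\epsilon=D^{-1/4}$, chosen so that $\ell\le CD\log D$. Then $B(\Pi)\ge c\sqrt D$. The function $\psi(y):=\max_\pi\langle v^\pi,y\rangle-|y|$ is $\epsilon$-Lipschitz, because almost everywhere its gradient is the net point nearest to $y/|y|$ minus $y/|y|$. Estimate $V^*=\psi(\theta)+|\theta|$ by

$$\psi(Y)+\sqrt{(|Y|^2-D)_+}\,.$$

Write $Y=\theta+Z$, and let $\zeta$ be the component of $Z$ along $\theta$ (along any fixed direction if $\theta=0$). Since $|Y|^2=(|\theta|+\zeta)^2+|Z|^2-\zeta^2$, the error is at most

$$\epsilon|Z|+|\zeta|+\big||Z|^2-\zeta^2-D\big|^{1/2}.$$

Its root mean square is at most $CD^{1/4}\le B(\Pi)\,\ell^{-1/4+o(1)}$, uniformly in $\theta$. ∎
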